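\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Case of the Remaining Exponent:\\ Nearly Tight Bounds for Policy-Counted DecPOMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Case of the Remaining Exponent}
\institute{}
\maketitle

\begin{abstract}
Decentralised partially observable Markov decision processes (DecPOMDPs) with a fixed number of agent types can be solved in time polynomial in the number of agents, as Karabulut and Braun have shown by counting policies.
However, the degree of their polynomial is doubly exponential in the horizon, even for evaluating a single policy.
In this paper, we lower the degree to linear in the horizon for exact evaluation, and to singly exponential for planning with any fixed additive error, without further assumptions on the model.
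Under the exponential time hypothesis, both degrees are optimal up to logarithmic factors, whereas exact planning requires a doubly exponential degree.
\end{abstract}

\section{Introduction}
In a large team, many agents act on private observations while sharing one objective.
Decentralised partially observable Markov decision processes (DecPOMDPs) are the standard model of this situation.
They are NEXP-complete already for two agents \cite{BGIZ02}, and exact methods such as dynamic programming \cite{HBZ04} work with tables that grow exponentially in the number of agents $N$.

Lifting addresses this growth by grouping interchangeable agents into partitions.
Braun et al.\ \cite{BGLM22} count actions and observations per partition, which makes the model polynomial in $N$ but leaves an exponential policy space.
Karabulut and Braun count policies instead, first in stochastic games \cite{KB25} and then in DecPOMDPs \cite{KB26}.
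They prove that evaluation cost, policy space, and runtime are polynomial in $N$ when all other parameters are fixed.
To our knowledge, theirs are the best bounds for this model.
The exponent of $N$, however, is proportional to the number of policy trees, which is doubly exponential in the horizon.
They leave this exponent as future work and suggest coarser histograms as a possible approximation.

Other approaches to large teams let agents share a policy, as in collective planning \cite{NKL17} and mean-field control \cite{SSY24,BK26}.
Their guarantees against arbitrary joint policies need regularity that a general counted model lacks:
if a reward is paid only when exactly half of the agents choose some action, agents that randomise identically and independently collect it with probability $O(N^{-1/2})$.
Closer to our method is work on anonymous games, where Daskalakis and Papadimitriou \cite{DP08} and Diakonikolas et al.\ \cite{DKS16} search a small cover of the possible count distributions.
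We adopt this strategy.
Their covers concern sums of independent variables, though, whereas here observations are correlated and the environment reacts to earlier counts.

This paper determines the remaining exponent almost exactly.
We contribute
(i) an exact utility calculation whose exponent is linear in the horizon,
(ii) a policy space with a singly exponential exponent that contains a near-optimal policy for every model, together with an algorithm to search it, and
(iii) lower bounds showing that both exponents are nearly optimal and that exact planning needs a doubly exponential one.

We first recall the model and state our main theorem next to the earlier bounds.
We then develop the algorithms, followed by the lower bounds and a conclusion.
Appendix~\ref{app:proofs} contains the proofs.

\section{Preliminaries}
This section recalls policy-counted DecPOMDPs and the hardness results on which our lower bounds rest.

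\subsection{Policy-Counted DecPOMDPs}
We use the model of \cite{KB26}.
To lighten notation, every agent has actions $0,\dots,a-1$ and observations $0,\dots,o-1$.
The upper bounds also hold if $a$ and $o$ are maxima over the partitions.
Throughout, $a,o,\tau,N\ge2$, superscripts $t$ denote steps, and $\one[\cdot]$ is an indicator.

\begin{definition}
A \emph{policy-counted DecPOMDP}, or \emph{model}, consists of
\begin{itemize}
\item $K$ partitions with $n_1,\dots,n_K$ agents, $\sum_k n_k=N$,
\item a finite set of states $S$ with a prior $T_0$,
\item a transition function $T(s'\mid s,x)$ and a reward function $R(s,x)$, where $x$ holds one action histogram per partition,
\item a sensor function $\varOmega(y\mid s)$, where $y$ holds one observation histogram per partition, giving the probability of each single joint observation with histograms $y$, and
\item a horizon $\tau$.
\end{itemize}
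\end{definition}
We rescale rewards to lie in $[0,1]$.
Our proofs are unchanged if $\varOmega$ also depends on the previous action histograms.

Agents act at steps $0,\dots,\tau-1$ and receive an observation before acting at steps $1,\dots,\tau-1$.
A \emph{history} $h$ is a sequence of at most $\tau-1$ observations.
A history $\omega$ of length $\tau-1$ is \emph{full}, and $\omega^{1:t}$ is its prefix of length $t$.
A \emph{representative policy} $\pi\in\varPi$ maps histories to actions.
The numbers of full histories, histories, and representative policies are
\[
Q=o^{\tau-1},\qquad H=\frac{o^\tau-1}{o-1},\qquad p=a^H .
\]
A \emph{counted policy} $m$ gives the number $m_{k,\pi}$ of agents in partition $k$ that follow $\pi$.

Once every agent has a policy, a run is determined by the states $s^0,\dots,s^{\tau-1}$ and the full histories of all agents.
If its histograms are $\boldsymbol x=(x^0,\dots,x^{\tau-1})$ and $\boldsymbol y=(y^1,\dots,y^{\tau-1})$, its probability and return are
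\begin{equation}\label{eq:run}
w=T_0(s^0)\prod_{t=1}^{\tau-1}T(s^t\mid s^{t-1},x^{t-1})\,\varOmega(y^t\mid s^t),
\qquad G=\sum_{t=0}^{\tau-1}R(s^t,x^t).
\end{equation}
By symmetry, the expected return depends only on $m$. We denote it by $U(m)$.
A counted policy is \emph{$\varepsilon$-optimal} if its utility is at least $\max_m U(m)-\varepsilon$.

\subsection{Hardness Assumptions}
The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\delta n})$ \cite{IPZ01}.
We use two known consequences.

\begin{proposition}[\cite{CFG17}, Lemma 1]\label{prop:col}
Under ETH, there is a $\delta>0$ such that 3-colourability of graphs with vertex set $V$ and maximum degree four cannot be decided in time $O(2^{\delta|V|})$.
\end{proposition}

\begin{proposition}[\cite{Marx10}, in the form given in \cite{CCMM21}]\label{prop:csp}
Under ETH, there is a $\delta>0$ such that, for every sufficiently large fixed $\kappa$, binary constraint satisfaction problems (CSPs) with at most $\kappa$ variables, domain size $n$, and a four-regular constraint graph cannot be decided in time $O(n^{\delta\kappa/\log\kappa})$.
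\end{proposition}

\section{A Case of a Remaining Exponent}
We fix how runtimes are measured and then compare the known exponents with the new ones.

\subsection{Conventions}
A model is given by explicit tables of rational numbers, of total bit length $L\ge N$.
As in \cite{KB26}, $K$, $a$, $o$, and $\tau$ are fixed, and constant \emph{factors} in runtimes and set sizes may depend on them.
The \emph{degree} of $\poly(\cdot)$ is always an absolute constant, and so is $c_0$.
In lower bounds on exponents, hidden constants depend only on $a$ and $o$.

\subsection{Old and New Bounds}
Karabulut and Braun \cite[Thms.~5 and 7]{KB26} obtain the exponent $Kp$ for the size of the policy space, $Kpo^{\tau+1}$ for evaluating one counted policy, and $Kpo$ for one value calculation in dynamic programming.\footnote{Their appendix rewrites the last two exponents as $Kao^{2\tau+1}$ and $KoaH$. That step replaces a power of $a$ by a multiple of $a$, so we quote the expressions preceding it. Our exponent $E$ is smaller than either version.}
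Our bounds use
\[
E=K\bigl(\tau(a-1)+(\tau-1)(o-1)\bigr),\qquad D=K(a-1)H=K(a-1)\log_a p .
\]

\begin{theorem}\label{thm:main}
For policy-counted DecPOMDPs, there are deterministic algorithms that compute
\begin{enumerate}
\item[(a)] the exact utility of a counted policy in time $N^{E}\,\poly(L)$,
\item[(b)] an $\varepsilon$-optimal policy, $0<\varepsilon\le1$, in time $N^{D+E}(\varepsilon^{-1}\log N)^{Kp}\,\poly(L)$,
\item[(c)] an optimal policy in time $N^{K(p-1)+E}\,\poly(L)$.
\end{enumerate}
Conversely, assume ETH, let $K=1$, fix any $a,o\ge2$, and let $\tau$ be sufficiently large.
An algorithm with runtime $O(L^e)$ has $e=\Omega(\tau/\log\tau)$ for task (a), $e=\Omega(H/\tau)$ for task (b) with a constant $\varepsilon=\varepsilon(o,\tau)$, and $e\ge p/2^{O(\sqrt{\log p})}$ for task (c).
\end{theorem}
Thus, under ETH, the best possible exponents for the three tasks grow almost linearly, singly exponentially, and doubly exponentially in $\tau$.
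In (b), the number $p$ is an exponent only of $\varepsilon^{-1}\log N$.
For fixed $\varepsilon$, that factor grows more slowly than every positive power of $N$.
Appendix~\ref{app:tiger} gives concrete numbers.

\section{Shrinking the Exponent by Counting Actions}
Both improvements use the fact that the environment sees only histograms of actions and observations.
We first apply it to the utility calculation and then to the policy space.

\subsection{Utility Calculation with Generating Polynomials}
The recursion in \cite{KB26} keeps one count for each policy and history.
We sum out these counts by the classical device of generating functions.

\begin{definition}
Take variables $u_{k,t,b}$ for actions $b$ and $v_{k,t,c}$ for observations $c$.
The \emph{generating polynomials} of a representative and a counted policy are
\[
g_{k,\pi}=\sum_{\omega\text{ full}}\ \prod_{t=1}^{\tau-1}v_{k,t,\omega^t}\prod_{t=0}^{\tau-1}u_{k,t,\pi(\omega^{1:t})},
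\qquad
P_m=\prod_{k,\pi}g_{k,\pi}^{\,m_{k,\pi}} .
\]
\end{definition}
Let $u^{\boldsymbol x}v^{\boldsymbol y}$ be the monomial whose exponents are the counts in $\boldsymbol x$ and $\boldsymbol y$, and let $P_m[\boldsymbol x,\boldsymbol y]$ be its coefficient in $P_m$.
Let $W(\boldsymbol x,\boldsymbol y)$ be the sum of $wG$ from Eq.~\eqref{eq:run} over all state sequences.

\begin{theorem}\label{thm:eval}
$U(m)=\sum_{\boldsymbol x,\boldsymbol y}W(\boldsymbol x,\boldsymbol y)\,P_m[\boldsymbol x,\boldsymbol y]$, and this sum can be computed in time $N^E\poly(L)$.
\end{theorem}
Appendix~\ref{app:eval} proves this by multiplying in one agent at a time, which never produces more than $(N+1)^E$ monomials.

\subsection{Action Profiles}
Consider $a=o=\tau=2$, an even number of agents with independent uniform observations, and a reward of $1$ if exactly half of them play $1$ at the last step.
If half of the agents always play $0$ and half always play $1$, the utility is $1$.
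Moving a single agent to the other group lowers it to $0$, so policy counts cannot simply be rounded.
Now let half of the agents copy their observation and half negate it.
For each observation, there are still exactly $N/2$ agents who would answer with $1$, yet the utility is $O(N^{-1/2})$.
So counts of actions per history, which resemble Kuhn's behavioural strategies \cite{Kuhn53}, do not suffice either.
We show that the two kinds of information suffice together.

\begin{definition}
The \emph{action profile} $A_m$ of a counted policy $m$ consists of the counts
$A_m(k,h,b)=\sum_{\pi:\pi(h)=b}m_{k,\pi}$
for all partitions $k$, histories $h$, and actions $b$.
\end{definition}
Since $\sum_bA_m(k,h,b)=n_k$, there are at most $(N+1)^D$ profiles.

\begin{theorem}\label{thm:stable}
There is a constant $C=C(a,o,\tau)\ge1$ such that, in every model, counted policies $m,m'$ with the same action profile satisfy
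\[
|U(m)-U(m')|\le C\sum_{k,\pi}\frac{|m_{k,\pi}-m'_{k,\pi}|}{1+\min(m_{k,\pi},m'_{k,\pi})}.
\]
\end{theorem}
The constant does not depend on $N$, the states, or any smoothness of $T$, $R$, and $\varOmega$.
The proof in Appendix~\ref{app:stable} changes the policies of a few agents who received the same observations, in a way that preserves all histograms.
Choosing these observations at random cancels the first-order effect on the probability of the run.

\subsection{A Smaller Policy Space}
By Theorem~\ref{thm:stable}, policy counts matter only up to a factor close to one, provided that the profile is kept exactly.

\begin{definition}
Given $n_1,\dots,n_K,a,o,\tau$, a set of counted policies is \emph{$\varepsilon$-sufficient} if it contains an $\varepsilon$-optimal policy for every model with these parameters.
\end{definition}

\begin{theorem}\label{thm:space}
For $0<\varepsilon\le1$, there is an $\varepsilon$-sufficient set of size $O\bigl(N^D(\varepsilon^{-1}\log N)^{Kp}\bigr)$, which can be built in time $\poly(N)$ times this bound.
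For $\varepsilon<1/Q$ and partitions of equal size, every $\varepsilon$-sufficient set has size $\Omega(N^D)$.
\end{theorem}
The exponent $D$ of the policy space is therefore optimal, without any complexity assumption.
Appendix~\ref{app:space} builds the set by dynamic programming over partial profiles.
Evaluating its members with Theorem~\ref{thm:eval} yields an $\varepsilon$-optimal policy.
Evaluating all counted policies, of which there are at most $(N+1)^{K(p-1)}$, yields an optimal one.

\begin{corollary}
The upper bounds of Theorem~\ref{thm:main} hold.
\end{corollary}

\section{Limits to Shrinking the Exponent}
In this section, $K=1$, the numbers $a,o\ge2$ are arbitrary but fixed, and $\tau$ is sufficiently large.
We take the three tasks in turn.

\begin{theorem}\label{thm:lbeval}
Under ETH, exact evaluation in time $O(L^e)$ requires $e=\Omega(\tau/\log\tau)$.
\end{theorem}
In the reduction of Appendix~\ref{app:lbeval}, the agents jointly memorise a random assignment to a CSP and replay it for each constraint.

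\begin{theorem}\label{thm:lbapx}
Under ETH, there is an $\varepsilon=\varepsilon(o,\tau)>0$ such that finding an $\varepsilon$-optimal policy in time $O(L^e)$ requires $e=\Omega(H/\tau)$.
\end{theorem}
Appendix~\ref{app:lbapx} stores a 3-colouring in the action profile and lets the environment compare neighbouring histories.
Embedding a hard instance into a fixed constraint graph follows Marx \cite{Marx10} and Karthik et al.\ \cite{KMPS23}, here with the routing scheme of Valiant and Brebner \cite{VB81}.

\begin{theorem}\label{thm:lbexact}
There is an integer $q\ge p/2^{O(\sqrt{\log p})}$ such that every $0$-sufficient set has size $\Omega(N^{q-1})$.
Under ETH, finding an optimal policy in time $O(L^e)$ requires $e=\Omega(q/\tau)$.
\end{theorem}
The obstacle is that the utility is linear in $P_m$, which has only $O(N^E)$ coefficients, so rewards cannot be arbitrary functions of the policy counts.
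Appendix~\ref{app:lbexact} pins down the agents' policies one bit at a time, and each stage makes the next bit readable by a linear functional.
In the end, constraints can be imposed on pairs of policy counts, and the grouping argument behind the lower bound for cliques \cite{CHKX06} applies.
As $\tau=O(\log\log p)$, we obtain the following.

\begin{corollary}
The lower bounds of Theorem~\ref{thm:main} hold.
\end{corollary}

\section{Conclusion}
The doubly exponential exponent of policy counting can be replaced by a linear one for evaluation and by a singly exponential one for near-optimal planning.
Under ETH, these exponents are optimal up to logarithmic factors, and no comparable reduction is possible for exact planning.

Our results are asymptotic in $N$.
The utility calculation is simple to implement, but the constant $C$ and the factor $(\varepsilon^{-1}\log N)^{Kp}$ mean that the smaller policy space helps only for very large teams.
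Reducing that factor is open, as is closing the remaining gaps in Theorem~\ref{thm:main}.

\appendix

\section{Full Proofs}\label{app:proofs}

\subsection{Full Proof of Theorem~\ref{thm:eval}}\label{app:eval}
Assign policies to the agents according to $m$, so that $P_m$ has one factor per agent.
Expanding the product gives one term for each choice of full histories of all agents.
That term is $u^{\boldsymbol x}v^{\boldsymbol y}$, where $\boldsymbol x,\boldsymbol y$ are the resulting histograms.
Hence $P_m[\boldsymbol x,\boldsymbol y]$ counts the choices with these histograms, and summing $wG$ over all runs gives the formula.

Any partial product of the $N$ factors is homogeneous, of known degree at most $N$, in each block of variables $(u_{k,t,b})_b$ and $(v_{k,t,c})_c$.
One exponent per block is thus determined by the others, which leaves at most $(N+1)^E$ monomials.
Coefficients are integers of size at most $Q^N$, and each factor has $Q$ terms.
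So $P_m$ is obtained with at most $NQ(N+1)^E$ additions.

Each $W(\boldsymbol x,\boldsymbol y)$ takes $O(\tau|S|^2)$ operations in a forward pass.
For each current state, the pass stores the total weight of the state sequences ending there, and the same total weighted by the reward so far.
Over a common denominator of the model's entries, all numbers have $O(\tau L)$ bits.
\qed

\subsection{Full Proof of Theorem~\ref{thm:stable}}\label{app:stable}
The argument is a switching in the sense of McKay \cite{McKay84}, along moves that preserve marginals as in Diaconis and Sturmfels \cite{DS98}.
We begin with an inequality.

\begin{lemma}\label{lem:ineq}
For $r\ge1$, $\xi_1,\dots,\xi_r\ge0$, and $\eta_1,\dots,\eta_r>0$,
\[
\prod_{j}\frac{\xi_j}{\eta_j}\ \ge\ 1+\sum_j(\xi_j-\eta_j)-12r\sum_j(\xi_j-1)^2 .
\]
\end{lemma}
\begin{proof}
Let $z=(\prod_j\xi_j)^{1/(r+1)}$.
The AM--GM inequality gives $\prod_j(\xi_j/\eta_j)+\sum_j\eta_j\ge(r+1)z$.
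It remains to show
\[
(r+1)z\ge1+\sum_j\xi_j-12r\sum_j(\xi_j-1)^2 .
\]
Let $d=\max_j|\xi_j-1|$.
If $d\ge1/2$, then $1+\sum_j\xi_j\le(r+1)(1+d)\le2r\cdot6d^2$, so the right side is at most $0$.
Otherwise, use $(r+1)z\ge(r+1)(1+\ln z)=r+1+\sum_j\ln\xi_j$ and the bound $\ln\xi\ge\xi-1-(\xi-1)^2$, valid for $\xi\ge1/2$.
\qed
\end{proof}

For the next two lemmas, fix one partition, drop its index, and let $n$ be its size.
Fix the policies of all agents outside it.
An \emph{assignment} $\theta$ gives a policy to each of the $n$ agents.
A \emph{trace} $\zeta$ consists of the states, the full histories of all $N$ agents, and action histograms $\boldsymbol x$.
Write $\theta\models\zeta$ if the policies produce $\boldsymbol x$ on these histories.
If $\theta$ is uniform among the assignments with counts $m$, then $(\theta,\zeta)$ has the law
\begin{equation}\label{eq:mu}
\mu_m(\theta,\zeta)=\frac{\prod_\pi m_\pi!}{n!}\;w(\zeta)\,\one[\theta\models\zeta],
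\end{equation}
and $U(m)=\Ex_{\mu_m}G(\zeta)$, where $0\le G\le\tau$.

Let $\nu^t(c)$ be the fraction of the partition that observes $c$ at step $t$, and put $\nu(h)=\prod_{t=1}^{|h|}\nu^t(h^t)$.
On full histories, $\nu$ is a probability distribution determined by $\zeta$.
Let $Z_\pi(h)$ be the number of agents in the partition who follow $\pi$ and whose observations begin with $h$.
Note that $Z_\pi(h)=0$ if $\nu(h)=0$.
In the rest of this subsection, sums over histories are restricted to $\nu>0$.

\begin{lemma}\label{lem:chi}
Let $m_\pi\ge1$ and $\chi_\pi=\sum_{\omega\text{ full}}\frac{Z_\pi(\omega)^2}{m_\pi^2\,\nu(\omega)}-1$.
Then $\chi_\pi\ge0$ and $\Ex_{\mu_m}\chi_\pi\le(Q-1)/m_\pi$.
\end{lemma}
\begin{proof}
Non-negativity follows from the Cauchy--Schwarz inequality.
For $i=1,2$, let $F_{i,t}=\sum_{|h|=t}Z_\pi(h)^i/\nu(h)$, so that $F_{i,0}=m_\pi^i$.

Condition on $\theta$, the run up to step $t-1$, $s^t$, and $y^t$.
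As $\varOmega$ depends only on histograms, the observations of the partition at step $t$ are a uniformly random arrangement of its histogram.
For $|h|=t-1$ and $Z=Z_\pi(h)$, the count $Z_\pi(hc)$ is therefore hypergeometric, with mean $Z\nu^t(c)$ and variance at most $Z\nu^t(c)(1-\nu^t(c))$.
Under this conditioning,
\[
\Ex\sum_{c:\nu^t(c)>0}\frac{Z_\pi(hc)}{\nu^t(c)}\le oZ,
\qquad
\Ex\sum_{c:\nu^t(c)>0}\frac{Z_\pi(hc)^2}{\nu^t(c)}\le Z^2+(o-1)Z .
\]
Divide by $\nu(h)$, sum over $h$, and remove the conditioning.
This gives $\Ex F_{1,t}\le o^tm_\pi$ and $\Ex F_{2,t}\le\Ex F_{2,t-1}+(o-1)o^{t-1}m_\pi$.
Hence $\Ex F_{2,\tau-1}\le m_\pi^2+(Q-1)m_\pi$.
\qed
\end{proof}

\begin{lemma}\label{lem:switch}
Let $m\ne m'$ have the same profile and differ only in the fixed partition.
Put $\gamma=m'-m$, $r=\|\gamma\|_1/2$, and $\lambda_\pi=1+\min(m_\pi,m'_\pi)$.
Then
\[
|U(m)-U(m')|\le37\,\tau Qr^2\sum_\pi|\gamma_\pi|/\lambda_\pi .
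\]
\end{lemma}
\begin{proof}
List the policies with $\gamma_\pi<0$ as $\pi_1,\dots,\pi_r$ and those with $\gamma_\pi>0$ as $\pi'_1,\dots,\pi'_r$, repeating each $|\gamma_\pi|$ times.
No policy is in both lists.
Because the profiles agree, the two lists play the same multiset of actions at every history.

\emph{Switching:}
Draw $(\theta,\zeta)$ from $\mu_m$ and then a full history $\omega$ from $\nu$.
Choose uniformly a tuple $(i_1,\dots,i_r)$ of distinct agents of the partition such that $i_j$ has history $\omega$ and policy $\pi_j$.
Abort if there is no such tuple.
Otherwise, give $i_j$ the policy $\pi'_j$ for each $j$, call the new assignment $\theta'$, and output $(\theta',\zeta)$.
The $r$ agents share their history, so all action histograms are preserved: $\theta\models\zeta$ if and only if $\theta'\models\zeta$.

\emph{Law of the output:}
Fix $(\theta',\zeta)$ and $\omega$, and let $Z$ and $\chi$ refer to $(\theta',\zeta)$.
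Put $d_j=|\{l\le j:\pi_l=\pi_j\}|$ and $d'_j=|\{l<j:\pi'_l=\pi'_j\}|$.
There are $\prod_j(Z_{\pi'_j}(\omega)-d'_j)_+$ tuples that could have been switched, where $z_+=\max(z,0)$.
Each determines $\theta$, and under that $\theta$ the tuple is one of $\prod_j(Z_{\pi_j}(\omega)+d_j)$ candidates.
Moreover,
\[
\frac{\prod_\pi m_\pi!}{\prod_\pi m'_\pi!}=\prod_j\frac{m'_{\pi_j}+d_j}{m'_{\pi'_j}-d'_j}.
\]
By Eq.~\eqref{eq:mu}, the pair $(\theta',\zeta)$ is thus output with probability $\rho\cdot\mu_{m'}(\theta',\zeta)$, where
\[
\rho=\sum_\omega\nu(\omega)\prod_j\frac{\alpha_j(\omega)}{\beta_j(\omega)},\quad
\alpha_j(\omega)=\frac{(Z_{\pi'_j}(\omega)-d'_j)_+}{m'_{\pi'_j}-d'_j},\quad
\beta_j(\omega)=\frac{Z_{\pi_j}(\omega)+d_j}{m'_{\pi_j}+d_j}.
\]

\emph{Bounding $\rho$:}
The denominators of $\alpha_j$ and $\beta_j$ are at least $\lambda_{\pi'_j}$ and $\lambda_{\pi_j}$, respectively.
Also, $d_j,d'_j\le r$ and $\sum_\omega Z_\pi(\omega)=m'_\pi$.
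Therefore
\[
\sum_\omega\alpha_j(\omega)\ge1-\frac{Qr}{\lambda_{\pi'_j}},\qquad
\sum_\omega\beta_j(\omega)\le1+\frac{Qr}{\lambda_{\pi_j}} .
\]
From $Z_{\pi'_j}(\omega)\le m'_{\pi'_j}$ we get $\alpha_j(\omega)\le Z_{\pi'_j}(\omega)/m'_{\pi'_j}$, and so
\[
\sum_\omega\frac{(\alpha_j(\omega)-\nu(\omega))^2}{\nu(\omega)}
=\sum_\omega\frac{\alpha_j(\omega)^2}{\nu(\omega)}-2\sum_\omega\alpha_j(\omega)+1
\le\chi_{\pi'_j}+\frac{2Qr}{\lambda_{\pi'_j}} .
\]
Apply Lemma~\ref{lem:ineq} with $\xi_j=\alpha_j(\omega)/\nu(\omega)$ and $\eta_j=\beta_j(\omega)/\nu(\omega)$, and average over $\omega\sim\nu$.
This yields
\[
1-\rho\le\sum_j\Bigl(\frac{Qr}{\lambda_{\pi_j}}+\frac{Qr}{\lambda_{\pi'_j}}+12r\chi_{\pi'_j}+\frac{24Qr^2}{\lambda_{\pi'_j}}\Bigr).
\]
The right side is non-negative, so it also bounds $(1-\rho)_+$.
Since $m'_{\pi'_j}\ge\lambda_{\pi'_j}$, Lemma~\ref{lem:chi} gives $\Ex_{\mu_{m'}}(1-\rho)_+\le37Qr^2\sum_\pi|\gamma_\pi|/\lambda_\pi$.

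\emph{Comparing utilities:}
The switching keeps $\zeta$ unless it aborts, and $0\le G\le\tau$.
Hence
\[
U(m)\ge\Ex_{\mu_{m'}}[\rho G]\ge U(m')-\tau\,\Ex_{\mu_{m'}}(1-\rho)_+ .
\]
Exchanging $m$ and $m'$ completes the proof.
\qed
\end{proof}

To prove the theorem, we split $m'-m$ into moves of bounded size.
Let $\varLambda$ be the set of $\gamma\in\mathbb Z^\varPi$ with $\sum_{\pi:\pi(h)=b}\gamma_\pi=0$ for all $h,b$.
Write $\gamma\sqsubseteq\gamma'$ if $\gamma_\pi\gamma'_\pi\ge0$ and $|\gamma_\pi|\le|\gamma'_\pi|$ for all $\pi$.
The minimal elements of $\varLambda\setminus\{0\}$ form the Graver basis \cite{Graver75}.
It is finite by Dickson's lemma (a subset of $\mathbb N^p$ has finitely many minimal elements), applied in each orthant.
Let $r_*$ be the largest value of $\|\gamma\|_1/2$ on it, which depends only on $a,o,\tau$.

By repeatedly subtracting a minimal element, every $\gamma'\in\varLambda$ is a sum of basis elements $\gamma\sqsubseteq\gamma'$.
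Do this for $m'-m$ in each partition, and add the summands to $m$ one at a time.
Every intermediate vector has the same profile and lies coordinatewise between $m$ and $m'$.
It is thus a counted policy, and in each step $\lambda_\pi\ge1+\min(m_{k,\pi},m'_{k,\pi})$.
The values $|\gamma_\pi|$ of the steps in partition $k$ add up to $|m_{k,\pi}-m'_{k,\pi}|$.
Summing Lemma~\ref{lem:switch} over all steps proves Theorem~\ref{thm:stable} with $C=37\tau Qr_*^2$.
\qed

\subsection{Full Proof of Theorem~\ref{thm:space}}\label{app:space}
\emph{Size:}
Let $\delta=\varepsilon/(CKp)$.
Call $\lfloor\log_{1+\delta}(1+m_{k,\pi})\rfloor$ the \emph{magnitude} of $m_{k,\pi}$.
It takes $O(\varepsilon^{-1}\log N)$ values.
Keep one counted policy for each combination of a profile and $Kp$ magnitudes that occurs.
If $m$ and $m'$ share this combination, each of the $Kp$ fractions in Theorem~\ref{thm:stable} is at most $\delta$, so $|U(m)-U(m')|\le\varepsilon$ in every model.
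The set is therefore $\varepsilon$-sufficient, and it has the claimed size.

\emph{Construction:}
For each vector of magnitudes, go through the pairs $(k,\pi)$, partition by partition.
Extend every stored partial solution by each value of $m_{k,\pi}$ that has the required magnitude and keeps the total of partition $k$ at most $n_k$.
At the end of a partition, require that total to equal $n_k$.
After each step, store only one partial solution per partial profile.
No profile is lost, since the partial profile determines the totals and hence the possible continuations.
At most $(N+1)^{D+1}$ partial solutions are stored at a time, each with at most $N+1$ extensions.

\emph{Lower bound:}
The actions at different histories can be chosen independently, so there are exactly $\prod_k\binom{n_k+a-1}{a-1}^H=\Omega(N^D)$ profiles.
For a profile $A$, consider the model that draws a full history uniformly and shows it to all agents.
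It pays $1$ at the last step if the action histograms have agreed with $A$ at every step, which the state tracks with a flag.
Policies with profile $A$ have utility $1$, and all others have utility at most $1-1/Q$.
So every profile occurs in an $\varepsilon$-sufficient set.
\qed

\subsection{Full Proof of Theorem~\ref{thm:lbeval}}\label{app:lbeval}
Let $\kappa=\lfloor(\tau-1)/5\rfloor$.
Take a CSP as in Proposition~\ref{prop:csp} with domain $\{0,\dots,N\}$.
It has at most $2\kappa$ constraints.
At each step $j=1,\dots,\kappa$, the environment draws $z_j$ uniformly from the domain.
A uniformly random set of $z_j$ agents observes $1$, and the others observe $0$.

Afterwards, each constraint takes two steps.
For a constraint on variables $j$ and $j'$, the policy to be evaluated has every agent play its observation from step $j$, and then its observation from step $j'$.
The counts of action $1$ are then $z_j$ and $z_{j'}$.
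The environment remembers the first count and checks the constraint when it sees the second.
It pays $1$ at the last check if all checks have succeeded.

The utility is positive if and only if the CSP is satisfiable.
A state consists of the step, one number, and one flag, so the model can be written down in time $O(N^{c_0(a+o)})$.
Proposition~\ref{prop:csp} gives $e=\Omega(\kappa/\log\kappa)$.
\qed

\subsection{Full Proof of Theorem~\ref{thm:lbapx}}\label{app:lbapx}
Take a graph with vertex set $V$ and maximum degree four, and orient its edges arbitrarily.
Call the $Q$ full histories \emph{nodes}, and call two nodes \emph{adjacent} if they differ in exactly one position.

\emph{Routing:}
Give each vertex a \emph{home} node, with at most $d=\lceil|V|/Q\rceil$ vertices per node.
For each ordered pair of homes, distribute the edges leading from the first to the second as evenly as possible over the $Q$ nodes, which serve as \emph{midpoints}.
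Connect both homes of an edge to its midpoint by a half-walk that overwrites the positions from left to right.
Together, these form the walk of the edge.

A given home and midpoint are joined by at most $4d/Q+2Q$ half-walks.
For each $j\in\{0,\dots,\tau-1\}$, exactly $Q$ pairs of a home and a midpoint reach a given node after $j$ overwrites.
Hence each node lies on at most $\tau(4d+2Q^2)$ walks.

\emph{Constraints:}
Each node $\omega$ gets a variable $f_\omega$.
It holds one of three colours for each vertex with home $\omega$ and for each edge whose walk visits $\omega$.
Unary constraints require the colour of an edge to equal that of its tail at the tail's home, and to differ from that of its head at the head's home.
Binary constraints require adjacent nodes to agree on the edges they share.
This CSP is satisfiable if and only if the graph is 3-colourable.
After padding, all variables range over $\{0,\dots,n-1\}$ with $n=O(3^{5\tau|V|/Q})$.

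\emph{Model:}
Let $J$ be the number of nodes plus the number of adjacent pairs.
Put $\varepsilon=1/(4J)$, $M=4Jn(n+1)^2$, and $N=Mn$.
A policy \emph{encodes} $f$ if, for every node $\omega$, exactly $Mf_\omega$ agents play $1$ at $\omega$.
Every $f$ is encoded by some policy.

The initial state selects one of the following $J$ checks uniformly.
The only reward is $1$ at the last step if the check succeeds.
Let $Y$ be the number of agents playing $1$ at that step.
\begin{itemize}
\item For a node $\omega$, all agents observe $\omega$.
The check succeeds if $Y/M$ is a value that satisfies the unary constraints at $\omega$.
\item For adjacent nodes $\omega,\omega'$, each agent independently observes $\omega$ with probability $n/(n+1)$ and $\omega'$ otherwise.
This is a valid sensor because the nodes differ at only one step.
The check succeeds if the integer nearest to $(n+1)Y/M$ is $ni+i'$ for values $i,i'$ that satisfy the binary constraint.
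\end{itemize}

\emph{Correctness:}
If the policy encodes $f$, then in the second kind of check $Y$ is a sum of $N$ independent indicators.
So $(n+1)Y/M$ has mean $nf_\omega+f_{\omega'}$ and variance at most $(n+1)^2N/(4M^2)=1/(16J)$.
By Chebyshev's inequality, the check reads $(f_\omega,f_{\omega'})$ correctly with probability at least $1-\varepsilon$.
A policy that encodes a solution thus has utility at least $1-\varepsilon$.

Any other policy either fails some node check surely, or encodes an $f$ that violates a binary constraint.
In the latter case, it fails the corresponding check with probability at least $3/4$.
In both cases, its utility is at most $1-3\varepsilon$.
Hence an $\varepsilon$-optimal policy encodes a solution whenever one exists, which can be verified directly.

The model has $O(1)$ states and can be written down in time $O(n^{c_0(a+o)})$.
An algorithm with exponent $e\ge1$ therefore decides 3-colourability in time $O(3^{5c_0e(a+o)\tau|V|/Q})$.
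Proposition~\ref{prop:col} gives $e=\Omega(Q/\tau)$, and $Q\ge H/2$.
\qed

\subsection{Full Proof of Theorem~\ref{thm:lbexact}}\label{app:lbexact}
We drop the partition index.
A \emph{test} is a rational linear functional $\varPhi$ on the span of the monomials $u^{\boldsymbol x}v^{\boldsymbol y}$.
A counted policy $m$ \emph{passes} it if $\varPhi(P_m)=0$.
A list of tests is \emph{sound} if each test takes a value in $\{0,1\}$ on every $m$ that passes all earlier tests.

\begin{lemma}\label{lem:model}
Let $\varPhi_1,\dots,\varPhi_J$ be a sound list.
There is a model such that, if some policy passes all tests, the optimal policies are exactly those that do.
If $J$ is constant and each test can be evaluated on a monomial in time $\poly(N)$, the model can be written down in time $O(N^{c_0\tau(a+o)})$.
\end{lemma}
\begin{proof}
The coefficients of $P_m$ are non-negative and sum to $Q^N$.
So $|\varPhi_l(P_m)|\le B-1$ for $B=2+\lceil Q^N\max_{l,\boldsymbol x,\boldsymbol y}|\varPhi_l(u^{\boldsymbol x}v^{\boldsymbol y})|\rceil$.
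Put $\varPsi=\sum_lB^{J-l}\varPhi_l$.
If $m$ passes all tests, then $\varPsi(P_m)=0$.
If it first fails test $l$, then $\varPsi(P_m)\ge B^{J-l}-(B-1)\sum_{l'>l}B^{J-l'}=1$.

Let the state record all histograms so far.
Each transition appends the action histogram and a fresh observation histogram, drawn as that of $N$ independent uniform observations.
The sensor arranges this histogram uniformly among the agents.
The reward is $-\varPsi(u^{\boldsymbol x}v^{\boldsymbol y})$ at the last step and $0$ before.
Every choice of full histories then has probability $Q^{-N}$, so $U(m)=-Q^{-N}\varPsi(P_m)$.
An increasing affine map takes the rewards into $[0,1]$ without changing the optimal policies.
There are $O(N^E)$ states, and all entries have $\poly(N)$ bits.
\qed
\end{proof}

\subsubsection{A family of policies.}
Let $\tau\ge6$ and $r=\lfloor\tau/2\rfloor$.
Mark the histories
\[
h_0=0^{r},\qquad h_1=0^{r-1}10,\qquad h_2=0^{r-1}110 ,
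\]
where $0^r$ is a string of $r$ zeros.
They have lengths $r$, $r+1$, and $r+2$, and none is a prefix of another.
A history is \emph{free} if it is longer than $r+2$ and extends no marked history.
At most $o^{r+3}+3o^{\tau-r}=O(\sqrt H)$ histories are not free.

An \emph{address} $\alpha$ is a representative policy that plays $0$ at every history that is not free.
Let $q$ be the number of addresses, so that
\[
q\ge a^{H-O(\sqrt H)}=p/2^{O(\sqrt{\log p})}.
\]
For $\sigma,\varphi\in\{0,1\}$, let $\alpha[\sigma,\varphi]$ be $\alpha$ changed to play $1$ at $h_0$, $\sigma$ at $h_1$, and $\varphi$ at $h_2$.
We call these policies \emph{admissible}.

For a history $h$, put $\iota(h)=\sum_{t=1}^{|h|}h^t\,o^{t-1}<Q$, where $h^t$ is its $t$-th observation.
This map is injective on histories of equal length.
Take new variables $X,z_0,z_1,z_2$, and let $C_j$ be the sum of $X^{\iota(\omega)}$ over the full histories $\omega$ that extend $h_j$.
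Substitute
\begin{equation}\label{eq:sub}
v_{t,c}=X^{c\,o^{t-1}},\qquad u_{t,0}=1,\qquad u_{r+j,1}=1+z_j/C_j\quad(j=0,1,2),
\end{equation}
and $u_{t,b}=1+X^{(ta+b)Q}$ for all remaining pairs $(t,b)$.
Let $B_\alpha$ be the image of $g_\alpha$.
It lies in $\mathbb Z[X]$, since addresses play $0$ at steps $r$, $r+1$, and $r+2$.
Call $B_\alpha+\sigma$ the \emph{code} of $(\alpha,\sigma)$, and put $\ell=\tau aQ$.

\begin{lemma}\label{lem:code}
The image of $g_{\alpha[\sigma,\varphi]}$ is $B_\alpha+z_0+\sigma z_1+\varphi z_2$.
The $2q$ codes are pairwise distinct modulo $X^\ell$.
For each $j\ge0$, codes that agree modulo $X^j$ have at most two different coefficients at $X^j$.
\end{lemma}
\begin{proof}
Along a full history through $h_j$, an admissible policy plays $0$ everywhere except possibly at $h_j$.
These histories together contribute $C_j$ if it plays $0$ there and $C_j+z_j$ if it plays $1$.
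All other histories contribute as under $\alpha$.
This proves the first claim.

For free $h$ and $b\ge1$, give the bit $\xi_{h,b}=\one[\alpha(h)=b]$ the \emph{rank} $(|h|a+b)Q+\iota(h)$.
Give the bit $\sigma$ the rank $0$.
The ranks are distinct and smaller than $\ell$.
With $\xi_{h,b}=0$ for all other $h$, the code is
\[
\sigma+\sum_{\omega}X^{\iota(\omega)}\prod_{t=0}^{\tau-1}\Bigl(1+\sum_{b\ge1}\xi_{\omega^{1:t},b}\,X^{(ta+b)Q}\Bigr),
\]
an expression that is defined for all values of the bits.
Among the full histories that extend $h$, only the extension by zeros attains the minimum $\iota(\omega)=\iota(h)$.
So raising a bit of rank $j$ from $0$ to $1$ adds $X^j$ plus higher powers of $X$, whatever the other bits are.

Changing bits one at a time shows that the difference of two codes has lowest term $\pm X^j$, where $j$ is the least rank at which their bits differ.
Thus two codes agree modulo $X^j$ exactly if their bits of rank below $j$ agree.
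Both remaining claims follow, because at most one bit has rank $j$.
\qed
\end{proof}

We now build a sound list of tests in three stages.
We use repeatedly that, for numbers $\gamma\ne\gamma'$ and a variable $Y$, the polynomials
\begin{equation}\label{eq:basis}
(Y+\gamma)^{i}(Y+\gamma')^{n-i},\qquad i=0,\dots,n,
\end{equation}
are linearly independent, since they vanish to different orders at $-\gamma$.
A linear functional can therefore take any prescribed values on them.

\subsubsection{Stage 1: Admissibility.}
For each history $h$ that is not free, choose a full history $\omega$ extending it, and set $v_{t,c}=\one[c=\omega^t]$.
Set $u_{|h|,b}=0$ for the actions $b$ that no admissible policy plays at $h$, and set all other $u$ to $1$.
At this point, $P_m$ equals $1$ if every agent plays a permitted action at $h$, and $0$ otherwise.
Subtracting this evaluation from $Q^{-N}P_m(1,\dots,1)=1$ gives a test with values in $\{0,1\}$.
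These tests are all passed exactly if all agents follow admissible policies.

\subsubsection{Stage 2: Prescribing the codes.}
Fix any target multiset of $N$ codes.
For $j=0,\dots,\ell-1$, suppose that the earlier tests are passed exactly if all agents are admissible and their multiset of codes equals the target modulo $X^j$.
For $j=0$, this holds by Stage~1.

For each residue $\beta$ of a target code modulo $X^j$, taken as a polynomial of degree below $j$, we add one test.
After the substitution \eqref{eq:sub}, set
\[
z_0=-\beta+YX^j,\qquad z_1=1,\qquad z_2=0 .
\]
An agent with code $\varGamma$ now contributes the factor $\varGamma-\beta+YX^j$ to $P_m$.
If $\varGamma\not\equiv\beta\pmod{X^j}$, the lowest term of this factor has degree below $j$ and is determined by $\varGamma$ modulo $X^j$.
If $\varGamma\equiv\beta$, the lowest term is $(Y+\gamma)X^j$ or $(Y+\gamma')X^j$, for two fixed numbers $\gamma\ne\gamma'$ given by Lemma~\ref{lem:code}.

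The target therefore determines an integer $d$, a number $\kappa\ne0$, and the number $n_\beta$ of agents with residue $\beta$, such that the following holds for every $m$ passing the earlier tests.
The coefficient of $X^d$ in the image of $P_m$ is
\[
\kappa\,(Y+\gamma)^{i}(Y+\gamma')^{n_\beta-i},
\]
where $i$ is the number of agents whose code is $\beta+\gamma X^j$ modulo $X^{j+1}$.
Substituting, expanding as a Laurent series in $X$, and extracting this coefficient are linear operations.
By \eqref{eq:basis}, there is thus a test that gives $0$ if $i$ has its target value and $1$ otherwise.

The tests for all $\beta$ establish the supposition for $j+1$.
After $\ell$ rounds, the tests are passed exactly if all agents are admissible and their pairs $(\alpha,\sigma)$ form the target multiset.

This already proves the first claim of the theorem.
For each of the $\binom{N+q-1}{q-1}$ multisets of $N$ addresses, taken with $\sigma=0$, Lemma~\ref{lem:model} gives a model in which every optimal policy has exactly these addresses.
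A $0$-sufficient set needs a different member for each multiset.

\subsubsection{Stage 3: Pairwise constraints.}
Now let $N=2qn$, and let the target contain each pair $(\alpha,\sigma)$ exactly $n$ times.
A policy that passes Stages~1 and~2 is described by the numbers $f_{\alpha,\sigma}\in\{0,\dots,n\}$ of agents following $\alpha[\sigma,1]$, and these numbers are unrestricted.
For each ordered pair of addresses $\alpha,\alpha'$, possibly equal, set
\[
z_0=-B_\alpha+YX^\ell,\qquad z_1=B_\alpha-B_{\alpha'}+(Y'-Y)X^\ell,\qquad z_2=X^\ell .
\]
Agents following $\alpha''[0,\varphi]$ and $\alpha''[1,\varphi]$ contribute the factors
\[
B_{\alpha''}-B_\alpha+(Y+\varphi)X^\ell
\qquad\text{and}\qquad
B_{\alpha''}-B_{\alpha'}+(Y'+\varphi)X^\ell ,
\]
respectively.
Unless the agent's pair is $(\alpha,0)$ or $(\alpha',1)$, Lemma~\ref{lem:code} shows that the lowest term has degree below $\ell$ and does not depend on $\varphi$, $Y$, or $Y'$.
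So the coefficient of a fixed power of $X$ is a fixed non-zero multiple of
\[
Y^{\,n-f_{\alpha,0}}\,(Y+1)^{f_{\alpha,0}}\;(Y')^{\,n-f_{\alpha',1}}\,(Y'+1)^{f_{\alpha',1}} .
\]
These $(n+1)^2$ polynomials are linearly independent, by \eqref{eq:basis} in each variable.
Hence, for any constraint on $(f_{\alpha,0},f_{\alpha',1})$, there is a test that gives $0$ if the constraint holds and $1$ otherwise.

\subsubsection{The reduction.}
Given a graph with vertex set $V$, split $V$ into $q$ blocks $V_\alpha$ of size at most $\lceil|V|/q\rceil$.
Let $n=3^{\lceil|V|/q\rceil}-1$, and read the ternary digits of $f_{\alpha,\sigma}$ as a colouring of $V_\alpha$.
For $\alpha=\alpha'$, require that $f_{\alpha,0}=f_{\alpha,1}$ and that this colouring is proper inside $V_\alpha$.
For $\alpha\ne\alpha'$, require that $f_{\alpha,0}$ and $f_{\alpha',1}$ leave no edge between the two blocks monochromatic.
Some policy passes all tests if and only if the graph is 3-colourable.
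In that case, every optimal policy of the model from Lemma~\ref{lem:model} exhibits a 3-colouring, which can be verified directly.

The number of tests depends only on $a,o,\tau$.
Under each of our substitutions, a monomial becomes a polynomial in $X,Y,Y'$ divided by a product of powers of the $C_j$, with degrees and coefficient lengths $O(N)$.
A test extracts a Laurent coefficient of order $O(N)$ and applies a functional found by solving a linear system of size $\poly(N)$.
This takes time $\poly(N)$ per monomial.

By Lemma~\ref{lem:model}, an exact algorithm with exponent $e\ge1$ thus decides 3-colourability in time $O(3^{c_0e\tau(a+o)|V|/q})$.
Proposition~\ref{prop:col} gives $e=\Omega(q/\tau)$.
\qed

\section{DecTiger Example}\label{app:tiger}
The DecTiger benchmark \cite{Nair03} has one partition, three actions, and two observations.
The table lists the exponents of $N$ for any $N$-agent model with these dimensions.
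It omits constant and polylogarithmic factors and, for evaluation, the factor $\poly(L)$.
The last column refers to the $\varepsilon$-sufficient set of Theorem~\ref{thm:space} for fixed $\varepsilon>0$.

\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{crrrr}
\toprule
 & \multicolumn{2}{c}{Exact evaluation} & \multicolumn{2}{c}{Policy space}\\
$\tau$ & \cite{KB26}: $po^{\tau+1}$ & here: $E$ & \cite{KB26}: $p$ & here: $D$\\
\midrule
2 & 216 & 5 & 27 & 6\\
3 & 34\,992 & 8 & 2\,187 & 14\\
4 & 459\,165\,024 & 11 & 14\,348\,907 & 30\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
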